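# Pointwise accuracy and calibration of Gibbs posteriors for covariate-adjusted Youden cutoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs posterior gives inference on a covariate-dependent diagnostic cutoff without a model for the test outcomes. We determine how accurate it is at a given covariate value and when its credible intervals are valid. We use Gaussian Markov priors on a partition of the covariate space, softly confined to an interval. The two class densities are assumed bounded and Lipschitz in the test outcome, with one transversal crossing.

First, we prove a finite-sample pointwise error bound for any number of covariates, any partition, and every learning rate below a constant. For one covariate, Hölder smoothness at most two and a suitably scaled prior, it gives the minimax rate without logarithms, even if the learning rate does not vanish. Second, for one covariate, smoother densities and an undersmoothing prior, we show that the limiting coverage of pointwise credible intervals is a universal function of one explicit parameter. Fixed learning rates below the constant give coverage zero. A specific multiple of the estimation error gives exact nominal coverage, and the posterior then converges to a polymer measure in white noise. Under one further rate condition, the coverage result extends to several ordered categories with separated cutoffs and a non-crossing prior.

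## 1 Introduction

The test value that best separates diseased from healthy patients often depends on the patient. A blood glucose threshold for diabetes, for example, may rise with age. A physician then needs the cutoff at one particular age, together with a reliable statement of its uncertainty.

Syring (2021) proposed a Gibbs posterior for this purpose. It replaces the likelihood by an exponentiated misclassification loss, so prior information can be placed directly on the cutoff function. That paper proves a consistency result in an integrated norm, and its examples with covariates report credible bands at a fixed learning rate. It gives no rate of convergence or coverage guarantee for the cutoff function. It also leaves open the case of several categories with covariates, where the cutoff functions must not cross.

Other work has not settled these questions. Xu et al. (2014) estimate the cutoff function by penalized minimization, and Inácio de Carvalho et al. (2017) model the test outcomes by Bayesian nonparametrics. Rates in integrated loss are known for minimizers of classification error (Mammen and Tsybakov, 1999) and for Gibbs posteriors (Catoni, 2007; Grünwald and Mehta, 2020; Syring and Martin, 2023). When the class densities cross continuously, the usual posterior arguments need a vanishing learning rate, and they give no pointwise conclusion. Pointwise limits are known for kernel-localized M-estimators (Seo and Otsu, 2018).

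Learning rates can be tuned by the bootstrap (Syring and Martin, 2019) or by variance matching (Tanaka, 2026). The coverage theory for the latter assumes asymptotic normality, which fails for cube-root estimators (Kim and Pollard, 1990). The closest statistical result is that of Jun et al. (2015). They found three regimes, depending on the learning rate, for the posterior mean of a finite-dimensional cube-root parameter.

We give a pointwise theory for the function-valued problem, using piecewise constant cutoffs with a Gaussian Markov prior. Assume Lipschitz densities, a transversal crossing and a learning rate $\omega$ below a constant. Theorem 4.1 then bounds the error at a point by a smoothing bias plus
$$(D/n)^{1/3}+\{D/(n\omega)\}^{1/2},$$
where $D$ is an effective dimension of the prior. For one covariate, smoother densities and negligible bias, Theorem 4.3 shows that this order is exact. It also gives the limiting coverage in every regime and a learning rate that makes the coverage nominal. Corollary 4.4 treats non-crossing priors for separated cutoffs.

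The proofs use no entropy or prior mass bounds. They rest on the observation that the posterior is an elastic interface in a random field, a model whose cube-root exponents were predicted by Grinstein and Ma (1982). Two ideas come from that literature. One is statistical tilt symmetry: in a shift-invariant environment, the mean response to a force can be computed exactly (Schulz et al., 1988). The other is to compare a shift with the fluctuations of a free energy (Aizenman and Wehr, 1990). Dembin et al. (2025) and Otto et al. (2025) prove sharp results for energy minimizers in shift-invariant Gaussian environments. Diagnostic data are neither shift invariant nor Gaussian. We therefore replace the symmetry by an inequality, and use monotonicity to turn that inequality into a variance bound.

Section 2 defines the target and Section 3 the posterior. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in Appendices A and B.

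## 2 Covariate-adjusted cutoffs

### 2.1 Two categories

Let $X\in\mathbb R$ be the test outcome, $Z\in[0,1]^q$ the covariates, and $Y\in\{-1,1\}$ the diagnosis. Write $f_y(x,z)$ for the density of $(X,Z)$ given $Y=y$. A cutoff function $\theta$ has risk
$$R(\theta)=P\{X\le\theta(Z)\mid Y=1\}-P\{X\le\theta(Z)\mid Y=-1\}.$$
If $f_1(\cdot,z)-f_{-1}(\cdot,z)$ changes sign from negative to positive at a single point $\theta^\star(z)$, then $\theta^\star$ minimizes $R$. This is the minimizer targeted by the objective function of Syring (2021). It is also the Youden cutoff among patients with $Z=z$ when $Z$ has the same distribution in both groups.

We observe $np_y$ independent patients from group $y$, where $p_y\ge p_0>0$. A cohort study reduces to this design by conditioning on the diagnoses and using sample proportions.

### 2.2 Several categories

With $k$ ordered categories, the risk of $\theta_1<\dots<\theta_{k-1}$ is the sum over $j$ of the risk of $\theta_j$ for categories $j$ and $j+1$. Nothing below uses $p_1+p_{-1}=1$, so the two-category results apply to each adjacent pair.

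## 3 Posterior inference on the cutoff

### 3.1 Objective function

The empirical risk is
$$R_n(\theta)=\frac1n\sum_i\frac{Y_i}{p_{Y_i}}\,1\{X_i\le\theta(Z_i)\}.$$
Partition $[0,1]^q$ into finitely many cells $v$ with volumes $w_v>0$, and put $W=\operatorname{diag}(w_v)$. We take $\theta$ to have a constant value $\theta_v$ on each cell.

### 3.2 Prior and Gibbs posterior

Let $Q$ be a weighted graph Laplacian, so that
$$\theta^\top Q\theta=\sum_{\{u,v\}}c_{uv}(\theta_u-\theta_v)^2,\qquad c_{uv}\ge0.$$
Let $I$ be a compact interval whose interior contains the range of $\theta^\star$. The Gibbs posterior $\Pi_n$ with learning rate $\omega$ has density proportional to
$$\exp\Big[-n\omega\Big\{R_n(\theta)+\tfrac12\theta^\top Q\theta+\tfrac12\sum_v w_v\operatorname{dist}(\theta_v,I)^2\Big\}\Big].\tag{1}$$
The last two terms form the prior. An earlier estimate $\mu(z)$ can be used as the prior centre by working with $X-\mu(Z)$.

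Our main example is the *grid prior*. It has $d^q$ equal cubic cells and $c_{uv}=\ell^2d^{2-q}$ for neighbouring cells, where $1/d\le\ell\le1$. The number $\ell$ acts as a bandwidth. For $q=1$ this is a first-order random walk prior of the kind used by Lang and Brezger (2004). Equivalently, it is Brownian motion with variance $1/(n\omega\ell^2)$ per unit time, sampled on the grid and softly confined to $I$. We impose no upper bound on $d$.

## 4 Theoretical support

### 4.1 Pointwise accuracy

Let $\operatorname{proj}_I(x)$ be the point of $I$ nearest to $x$, and define
$$F(x,z)=f_1(x,z)-f_{-1}(x,z)+x-\operatorname{proj}_I(x).$$

**Assumption 4.1.**

i. The densities $f_{\pm1}$ are bounded by $L$ and are $L$-Lipschitz in $x$.

ii. For some $c_0\in(0,1]$ and all $(x,z)$, we have $\{x-\theta^\star(z)\}F(x,z)\ge c_0\{x-\theta^\star(z)\}^2$.

Part ii holds if $f_1-f_{-1}$ has the sign of $x-\theta^\star(z)$, and is at least a constant times $|x-\theta^\star(z)|$ in absolute value on a neighbourhood of $I$.

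Put $\kappa=c_0/8$ and
$$D=\max_v\{(Q+W)^{-1}\}_{vv},\qquad K=\kappa(Q+\kappa W)^{-1}W,\qquad r=\Big(\frac Dn\Big)^{1/3}+\Big(\frac D{n\omega}\Big)^{1/2}.$$
The matrix $K$ is nonnegative and its rows sum to one. For any vector $\bar\theta$ approximating $\theta^\star$, put
$$g_v=\sup_{z\in v}|\bar\theta_v-\theta^\star(z)|+|(Q\bar\theta)_v|/w_v .$$

**Theorem 4.1.** *Under Assumption 4.1 there are constants $\omega_0,C>0$, depending only on $(L,c_0,p_0)$, with the following property. For every $n$, partition, $Q$, $\bar\theta$ and $0<\omega\le\omega_0$, and every cell $v$ and $z\in v$,*
$$E\int\min\{|\theta(z)-\theta^\star(z)|,1\}^2\,\Pi_n(d\theta)\le C\{r+g_v+(Kg)_v\}^2 .$$

**Corollary 4.2.** *Suppose also that $\theta^\star$ is $\alpha$-Hölder with $0<\alpha\le2$, and use the grid prior. At a fixed interior point $z_0$, the square root of the left side above is*
$$O\big(r+\ell^\alpha+d^{-\min(\alpha,1)}\big),\qquad D\lesssim\begin{cases}\ell^{-1},&q=1,\\ \ell^{-2}\log(2d\ell),&q=2,\\ \ell^{-2}d^{q-2},&q\ge3.\end{cases}$$
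*Take $\ell=n^{-1/(3\alpha+q)}$ and any $\omega\in[\ell^\alpha,\omega_0]$. The error is then $O(n^{-\alpha/(3\alpha+q)})$ if $q=1$ and $d\ge\ell^{-2}$, or if $\alpha\le1$ and $d\asymp1/\ell$. For $L$ large and $c_0$ small, no estimator has a faster rate uniformly over these classes.*

With one covariate, the rate is therefore optimal over a range of learning rates that extends up to a constant, however fine the grid.

### 4.2 Limit distribution and coverage

Now let $q=1$ and fix $z_0\in(0,1)$. The quantities $d$, $\ell$ and $\omega$ depend on $n$. Put
$$r_n=(n\ell)^{-1/3}+(n\ell\omega)^{-1/2}.$$

**Assumption 4.2.**

i. The functions $f_{\pm1}$ and $\partial_xf_{\pm1}$ are uniformly continuous, $f_1(\theta^\star(z_0),z_0)>0$, and $\theta^\star$ is $\alpha$-Hölder with $0<\alpha\le2$.

ii. The prior is the grid prior with $d\ge\ell^{-2}$. Moreover, $\omega\le\omega_0$, $r_n\to0$ and $\ell^\alpha=o(r_n)$.

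At the point $(\theta^\star(z_0),z_0)$, let $b=\partial_x(f_1-f_{-1})$ and $\sigma^2=f_1\cdot(1/p_1+1/p_{-1})$. Define
$$s_n=(n\ell\omega)^{-1/2}b^{-1/4},\qquad \beta_n=\sigma\,b^{-3/8}(n\ell\omega^3)^{1/4}.$$

To describe the limit, let $\xi$ be white noise on $\mathbb R^2$. For $\beta\ge0$, reweight the law of a standard Brownian bridge $u$ on $[-T,T]$, pinned at zero at both ends, by
$$\exp\Big\{\beta\int_{-T}^T\!\int_0^{u(t)}\xi(dx\,dt)-\frac12\int_{-T}^Tu(t)^2\,dt\Big\}.\tag{2}$$
After normalization this is a random probability measure on paths, called a polymer measure. We prove that its marginal law of $u(0)$ converges in probability as $T\to\infty$. Call the limit $\nu_\beta$. In particular, $\nu_0=N(0,1/2)$. For $0<\gamma<1$, set
$$V_\beta=\nu_\beta(-\infty,0],\qquad C_\gamma(\beta)=P(\gamma/2\le V_\beta\le1-\gamma/2),\qquad C_\gamma(\infty)=0 .$$

**Theorem 4.3.** *Suppose Assumptions 4.1 and 4.2 hold and $\beta_n\to\beta\in[0,\infty]$.*

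*a) If $\beta<\infty$, the posterior law of $\{\theta(z_0)-\theta^\star(z_0)\}/s_n$ converges in distribution, as a random measure, to $\nu_\beta$.*

*b) Suppose $\beta=\infty$. Under the joint law of the data and a posterior draw, $\{\theta(z_0)-\theta^\star(z_0)\}/r_n$ is tight and every subsequential limit has no atoms. Two independent draws from the same posterior differ at $z_0$ by $o_P(r_n)$.*

*c) In both cases, the equal-tailed $1-\gamma$ credible interval for $\theta^\star(z_0)$ has coverage tending to $C_\gamma(\beta)$. The function $C_\gamma$ is continuous on $[0,\infty]$, and $C_\gamma(0)=1$.*

By c), there is a number $\beta_\gamma\in(0,\infty)$, depending only on $\gamma$, with $C_\gamma(\beta_\gamma)=1-\gamma$. If $n\ell\to\infty$ and $n\ell^{3\alpha+1}\to0$, the learning rate
$$\omega=\beta_\gamma^{4/3}\,b^{1/2}\sigma^{-4/3}(n\ell)^{-1/3}\tag{3}$$
therefore gives asymptotically exact coverage. The interval has length $O_P\{(n\ell)^{-1/3}\}$, which can exceed the minimax rate by an arbitrarily slowly growing factor. By conditioning, $b$ and $\sigma$ may be replaced by consistent estimates from an independent pilot sample.

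### 4.3 Several categories

For $k$ categories, use the product of $k-1$ grid priors conditioned on $\theta_1<\dots<\theta_{k-1}$ in every cell. Each adjacent pair may have its own learning rate.

**Corollary 4.4.** *Fix $k$. Suppose every adjacent pair satisfies Assumptions 4.1 and 4.2 and $r_n^2=o(\ell)$. Suppose also that $Z$ has a bounded density in every category, and that $\theta_1^\star<\dots<\theta_{k-1}^\star$ on $[0,1]$. Then the total variation distance between the non-crossing posterior and the product of the pairwise posteriors tends to zero in probability. Hence Theorem 4.3 holds for each cutoff.*

## 5 Examples

### 5.1 Normal test outcomes

Let $Z$ be uniform in both groups, and let $X$ given $(Z,Y)=(z,y)$ be $N(m(z)+ya,1)$. Suppose $a>0$ and $m$ is twice continuously differentiable. The conditions on the densities hold with $\theta^\star=m$. For equal group sizes, $b=2a\varphi(a)$ and $\sigma^2=4\varphi(a)$, where $\varphi$ is the standard normal density.

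With $\ell=n^{-1/7}$, every learning rate between $n^{-2/7}$ and $\omega_0$ gives the minimax rate $n^{-2/7}$. With $\ell$ of slightly smaller order, (3) gives calibrated intervals.

### 5.2 An unscaled Brownian prior

Keep the same model and give the prior unit variance per unit time, so that $\ell=(n\omega)^{-1/2}$. Theorem 4.3 gives the following.

| Learning rate | Exact order of the error | Limiting coverage |
|---|---|---|
| $n^{-1}\ll\omega\ll n^{-1/5}$ | $(n\omega)^{-1/4}$ | $1$ |
| $\omega\asymp n^{-1/5}$, with $\beta_n\to\beta$ | $n^{-1/5}$ | $C_\gamma(\beta)$ |
| $n^{-1/5}\ll\omega\le\omega_0$ | $(\omega/n)^{1/6}$ | $0$ |

A fixed learning rate yields a consistent posterior with rate exactly $n^{-1/6}$, but its credible intervals almost never cover. Lowering the learning rate to the calibrated value also improves the rate.

## 6 Discussion

For the Markov priors studied here, a suitably scaled posterior is accurate over a wide range of learning rates. Nominal coverage requires a learning rate of the same order as the estimation error, with the constant given by (3).

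Several limitations remain. The constant $\omega_0$ may be smaller than the default value $1$ used by Syring (2021), and our priors differ from the cubic splines used there. The bandwidth is not chosen adaptively. The coverage statements are pointwise and need undersmoothing. The constant $\beta_\gamma$ can be approximated by simulating (2), but we have not computed it or shown that it is unique. Finally, when $\beta_n\to\infty$ we obtain the exact rate and the limiting coverage, but not a limit law.

## Appendix A. Proof of Theorem 4.1

### A.1 Preliminary results

Inequalities between vectors and matrices are entrywise. Constants depend only on $(L,c_0,p_0)$, and we take $\omega\le1$. Put $j_y=-y\omega/p_y$.

We first work with Poisson samples. A *model* consists of:

- a symmetric matrix $Q$ with nonpositive off-diagonal entries and nonnegative row sums;
- continuously differentiable functions $U_v$;
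- nonnegative integrable functions $f_{y,v}$.

For each $(y,v)$, draw an independent Poisson process on $\mathbb R$ with intensity $np_yw_vf_{y,v}$. Given the resulting points $(x_i,y_i,v_i)$, let $\langle\cdot\rangle$ denote expectation under the density
$$\frac1{\mathcal Z}\exp\Big[-n\omega\Big\{\tfrac12\phi^\top Q\phi+\sum_vw_vU_v(\phi_v)\Big\}+\sum_ij_{y_i}1(x_i\le\phi_{v_i})\Big].\tag{4}$$
The *drift* of the model is $F_v=U_v'+f_{1,v}-f_{-1,v}$. Write
$$m_v=\langle\phi_v\rangle,\qquad M_v=Em_v,\qquad S_v(x)=\langle1(\phi_v\ge x)\rangle.$$

Put $L_1=4(L+1)$. A model is *regular* if each $f_{y,v}$ is bounded by $L_1$ and is $L_1$-Lipschitz, and all difference quotients of each $F_v$ lie in $[2\kappa,L_1]$. For a regular model, (4) has Gaussian tails when there are no points, and $N$ points change it by a factor at most $e^{CN}$. This justifies the moments and derivatives below.

For a positive diagonal matrix $B$, the matrix $(Q+B)^{-1}$ is nonnegative and decreases as $B$ increases. Thus $G=(Q+\kappa W)^{-1}$ is nonnegative, and $\sum_uG_{vu}w_u\le1/\kappa$. For the matrix $Q$ of Section 3 we also have $G_{vv}\le D/\kappa$.

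**Lemma 1.** *The measure (4) increases stochastically if we decrease the functions $U_v'$, add points with $y=-1$, or delete points with $y=1$.*

*Proof.* Preston (1974) shows that densities satisfying $\tilde\pi(\phi\vee\phi')\pi(\phi\wedge\phi')\ge\tilde\pi(\phi)\pi(\phi')$ can be coupled so that the draw from $\tilde\pi$ is the larger in every coordinate. The density (4) satisfies this inequality with itself, because the off-diagonal entries of $Q$ are nonpositive. Each listed change multiplies it by an increasing function, so the criterion applies. ∎

Write $\mathcal M\preceq\tilde{\mathcal M}$ if two models have the same $Q$ and satisfy $\tilde U_v'\le U_v'$, $\tilde f_{-1,v}\ge f_{-1,v}$ and $\tilde f_{1,v}\le f_{1,v}$. By thinning, their points can then be coupled so that their measures (4) are ordered.

Define $\psi_y(s)=\log\{1+(e^{j_y}-1)s\}-j_ys$ for $0\le s\le1$. This function vanishes at $0$ and $1$, and $|\psi_y''|\le C\omega^2$. Hence
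$$|\psi_y'|\le C\omega^2,\qquad|\psi_y(s)|\le C\omega^2s(1-s).\tag{5}$$
Adding a point $(x,y,v)$ increases $\log\mathcal Z$ by exactly
$$j_yS_v(x)+\psi_y(S_v(x)).\tag{6}$$

**Lemma 2.** *In a regular model, for every $v$,*
$$(QM)_v+w_vE\langle F_v(\phi_v)\rangle=w_ve_v,\qquad e_v=\frac1\omega\sum_yp_yE\int f_{y,v}'(x)\,\psi_y(S_v(x))\,dx.\tag{7}$$

*Proof.* Substitute $\phi_v+a$ for $\phi_v$ in the integral defining $\mathcal Z$, and differentiate at $a=0$. This gives
$$n\omega\langle(Q\phi)_v+w_vU_v'(\phi_v)\rangle+\sum_{i:v_i=v}\partial_{x_i}\log\mathcal Z=0 .$$
Mecke's formula (Last and Penrose, 2017, Theorem 4.1) says that a sum over the points of a Poisson process has the same expectation as the corresponding intensity integral over one added point. By (6), the sum above therefore has expectation
$$\sum_ynp_yw_v\,E\int f_{y,v}(x)\,\frac d{dx}\{j_yS_v(x)+\psi_y(S_v(x))\}\,dx .$$
Since $-S_v'$ is the density of $\phi_v$, the terms containing $j_y$ contribute $n\omega w_vE\langle(f_{1,v}-f_{-1,v})(\phi_v)\rangle$. Integration by parts shows that the other terms contribute $-n\omega w_ve_v$. ∎

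**Lemma 3.** *There is $\omega_0>0$ such that the following holds for $\omega\le\omega_0$. If $\tilde{\mathcal M}$ is obtained from a regular model by subtracting constants $\eta_v\ge0$ from $U_v'$, then $\Delta=\tilde M-M$ satisfies*
$$(Q+\kappa W)\Delta\le W\eta,\qquad0\le\Delta\le GW\eta .$$

*Proof.* Lemma 1 gives $\tilde S_v\ge S_v$, so $\Delta_v=E\int|\tilde S_v-S_v|\,dx$. Since $F_v(x)-2\kappa x$ is nondecreasing, the mean of $F_v(\phi_v)$ increases by at least $2\kappa\Delta_v$. By (5), $|\tilde e_v-e_v|\le C\omega\Delta_v$, which is at most $\kappa\Delta_v$ for small $\omega_0$. Subtract the two identities (7) to obtain the first inequality, and multiply by $G$ to obtain the second. ∎

From now on $\omega\le\omega_0$. In the next two lemmas, $Q$ is the matrix of Section 3.

**Lemma 4.** *In a regular model,*
$$E\langle(\phi_v-m_v)^2\rangle\le\frac{CD}{n\omega},\qquad\operatorname{var}(m_v)\le C\Big(\frac Dn\Big)^{2/3},\qquad|M_v|\le Cr+C\sum_uK_{vu}|F_u(0)| .$$
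*Also, $|e_v|\le C(\omega D/n)^{1/2}$.*

*Proof.* Fix $v$, multiply (4) by $e^{h\phi_v}$ and renormalize. Mark the new quantities with a superscript $h$. Lemma 3 gives
$$|M_u^h-M_u|\le\frac{|h|G_{uv}}{n\omega}\quad\text{for all }u.\tag{8}$$
The derivative of $M_v^h$ at $h=0$ is $E\langle(\phi_v-m_v)^2\rangle$, which proves the first bound. The bound on $e_v$ follows from (5), because $\int S_v(1-S_v)\,dx\le\langle|\phi_v-m_v|\rangle$.

Let $\Lambda(h)=\log\langle e^{h\phi_v}\rangle$. Its derivative is $m_v^h$, so (8) gives
$$E\Lambda(h)\le hM_v+\frac{Ch^2D}{n\omega}.\tag{9}$$
By (6), adding a point $(x,y,u)$ changes $\Lambda(h)$ by at most $C\omega|S_u^h(x)-S_u(x)|$. The Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7) bounds a variance by the expected intensity integral of the squared effect of one added point. Hence
$$\operatorname{var}\Lambda(h)\le Cn\omega^2\sum_uw_u\,E\int(S_u^h-S_u)^2\,dx .$$
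By Lemma 1, $S_u^h-S_u$ has constant sign, and its absolute value is at most one. The expected integral is therefore at most $|M_u^h-M_u|$. Using (8) again,
$$\operatorname{var}\Lambda(h)\le C\omega|h|\sum_uw_uG_{uv}\le C\omega|h| .\tag{10}$$

For $h>0$, Jensen's inequality gives $-\Lambda(-h)/h\le m_v\le\Lambda(h)/h$. Together with (9) and (10), this yields
$$\operatorname{var}(m_v)^{1/2}\le C\Big\{\frac{hD}{n\omega}+\Big(\frac\omega h\Big)^{1/2}\Big\}.$$
The choice $h=\omega(n/D)^{2/3}$ proves the second bound.

The first two bounds and the Lipschitz property of $F_v$ give
$$E\langle F_v(\phi_v)\rangle=F_v(0)+b_vM_v+O(r)$$
for some numbers $b_v\ge2\kappa$. By (7), the $v$th entry of $\{Q+\operatorname{diag}(w_vb_v)\}M$ has absolute value at most $w_v\{|F_v(0)|+Cr\}$. The inverse of this matrix lies between $0$ and $G$, which proves the third bound. ∎

**Lemma 5.** *Let $\mathcal M\preceq\tilde{\mathcal M}$ be regular, and put $\rho_v=E\langle(F_v-\tilde F_v)(\phi_v)\rangle$, computed in $\mathcal M$. Then*
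$$0\le\tilde M_v-M_v\le C\{(K\rho)_v+(\omega D/n)^{1/2}\}.$$

*Proof.* Put $\Delta=\tilde M-M\ge0$. The mean of $\tilde F_v(\phi_v)$ is larger in $\tilde{\mathcal M}$ than in $\mathcal M$ by at least $2\kappa\Delta_v$. Subtracting the identities (7) gives $(Q+\kappa W)\Delta\le W(\rho+\tilde e-e)$. Multiply by $G$ and use the last bound of Lemma 4. ∎

### A.2 Proof of Theorem 4.1

Put $\phi=\theta-\bar\theta$ and subtract $\bar\theta_v$ from the test outcomes in cell $v$. The posterior (1) then has the form (4), with fixed numbers of points and
$$U_v'(x)=(Q\bar\theta)_v/w_v+(\bar\theta_v+x)-\operatorname{proj}_I(\bar\theta_v+x).$$
Let $f_{y,v}(x)$ be the average of $f_y(\bar\theta_v+x,z)$ over $z\in v$.

Choose functions $F^+\le F\le F^-$ that vanish at $x=\theta^\star(z)$ and have difference quotients in $x$ between $c_0/2$ and $2L+1$. By Assumption 4.1, we may take the minimum and the maximum of $c_0\{x-\theta^\star(z)\}$ and $(2L+1)\{x-\theta^\star(z)\}$.

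With $\epsilon_n=n^{-2/5}$, define regular models $\mathcal M^\pm$ by the intensities $f_{y,v}^\pm=(1\mp y\epsilon_n)f_{y,v}$ and the drifts
$$F_v^\pm(x)=\frac1{w_v}\int_vF^\pm(\bar\theta_v+x,z)\,dz+\frac{(Q\bar\theta)_v}{w_v}\mp2L\epsilon_n .$$
These choices determine the potentials up to constants, and they give $(U_v^+)'\le U_v'\le(U_v^-)'$.

For each group, generate the actual sample and both Poisson samples as initial segments of one i.i.d. sequence. The Poisson counts bracket the actual counts on an event $\Omega_n$ of probability at least $1-Ce^{-cn^{1/5}}$. On $\Omega_n$, Lemma 1 places the posterior between the measures of $\mathcal M^-$ and $\mathcal M^+$. The posterior mean of $\phi_v^2$ is then at most the sum of its means in those two models.

Apply Lemma 4 with $|F_v^\pm(0)|\le C(g_v+\epsilon_n)$. Cauchy–Schwarz and $\mathbf 1^\top(Q+W)\mathbf 1=1$ give $D\ge1$. Thus $\epsilon_n\le r$ and $P(\Omega_n^c)\le Cr^2$. Finally, $|\bar\theta_v-\theta^\star(z)|\le g_v$, and the theorem follows. ∎

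### A.3 Proof of Corollary 4.2

The discrete cosine basis diagonalizes $W^{-1}Q$. Its $W$-orthonormal elements are bounded by $2^{q/2}$, and the element with index $i\in\{0,\dots,d-1\}^q$ has eigenvalue at least $4\ell^2|i|^2$. Hence
$$D\le2^q\sum_i(1+4\ell^2|i|^2)^{-1},$$
which gives the stated bounds on $D$.

Extend $\theta^\star$ by even reflection, and convolve it with a smooth symmetric kernel of support radius $\ell$. Let $\bar\theta$ be the result at the cell midpoints. Taylor's formula gives
$$g_v\lesssim\ell^\alpha+d^{-\min(\alpha,1)}$$
at distance more than $3\ell$ from the boundary, and $g_v\lesssim\ell^{\min(\alpha,1)}$ everywhere.

Let $z^{(i)}$ denote the $i$th coordinate of $z$. For small fixed $a_0>0$, the grid function
$$\chi_0(z)=\sum_{i=1}^q\cosh\{a_0(z^{(i)}-z_0^{(i)})/\ell\}\tag{11}$$
satisfies $(Q+\kappa W)\chi_0\ge0$ at all cells not touching the boundary. If $A$ is a set of cells, then $K1_A\le1$ and $(Q+\kappa W)K1_A=0$ outside $A$. Comparison with (11) shows that the row of $K$ at $z_0$ puts mass $O(e^{-c/\ell})$ at any fixed positive distance from $z_0$. Theorem 4.1 now gives the upper bounds.

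For the lower bound, start from $f_y(x,z)=\varphi(x-y)$. Put $l=n^{-1/(3\alpha+q)}$ and $\delta=l^\alpha$, and subtract
$$\eta\,\delta\,\chi_1\{(z-z_0)/l\}\,\chi_2(x/\delta)$$
from $f_1$. Here $\chi_1,\chi_2$ are smooth and compactly supported, $\chi_1(0)=1$, $\chi_2=1$ near zero, and $\int\chi_2=0$. For small fixed $\eta$, Assumption 4.1 and the Hölder bound still hold, and the cutoff at $z_0$ moves by at least $c\delta$. The Kullback–Leibler divergence between the two samples is $O(n\delta^3l^q)=O(1)$. Le Cam's two-point bound completes the proof. ∎

## Appendix B. Proof of Theorem 4.3

### B.1 Preliminary results

Constants may now depend on the densities and on $z_0$. Let $z_v$ be the midpoint of cell $v$, and let $v_0$ contain $z_0$. Take $\bar\theta$ as in A.3.

We have $D\lesssim1/\ell$, so $r\lesssim r_n$. Also $\epsilon_n=o(r_n)$ and $(\omega D/n)^{1/2}=o(r_n)$. On compact subsets of $(0,1)$ we have $g_v=o(r_n)$. The decay of $K$ proved in A.3 shows that cells near the ends contribute $o(r_n)$ in Lemmas 4 and 5.

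**Lemma 6.** *There is a regular model $\mathcal M$, coupled with the data, with the following properties. They hold uniformly over cells in compact subsets of $(0,1)$.*

*i. $E\langle\phi_v^2\rangle\le Cr_n^2$.*

*ii. Draws $\theta\sim\Pi_n$ and $\phi$ from $\mathcal M$ can be coupled so that $E\{|\theta_v-\bar\theta_v-\phi_v|;\Omega_n\}=o(r_n)$.*

*iii.* *For some $\delta>0$, $U_v'(x)=o(r_n)$ uniformly over $|x|\le\delta$.*

*Proof.* By uniform continuity, there is $\delta_1>0$ such that $\partial_xF\ge c_0/2$ and $x\in I$ whenever $|x-\theta^\star(z)|\le\delta_1$. Let $F^0$ equal $F$ on this tube and continue linearly with slope $2L+1$ on both sides. In the construction of A.2, use
$$F^+=\min\{F^0,\ c_0(x-\theta^\star+\delta_1)/2\},\qquad F^-=\max\{F^0,\ c_0(x-\theta^\star-\delta_1)/2\}.$$
These functions are admissible there, and both equal $F$ on a narrower tube of fixed width.

Take $\mathcal M=\mathcal M^+$. Part i follows from Lemma 4, and part iii from the definition of $\mathcal M^+$. Since $F^+$ and $F^-$ agree on a tube,
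$$F_v^-(x)-F_v^+(x)\le C(\epsilon_n+x^2).$$
Lemmas 4 and 5 then give $M_v^+-M_v^-=o(r_n)$. On $\Omega_n$ the posterior lies between the two models, so its monotone coupling with $\mathcal M^+$ proves part ii. ∎

**Lemma 7.** *If $\liminf\beta_n>0$, every subsequential limit $\lambda$ of the unconditional law of $\phi_{v_0}/r_n$ in $\mathcal M$ has no atoms.*

*Proof.* The hypothesis implies that $n\ell r_n^3$ is bounded. Fix $T$ large and $a\in(0,1)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Put
$$\zeta_v=ar_n\chi\{(z_v-z_0)/(T\ell)\}.$$
We compare an exact translate of $\mathcal M$ with a model whose data are hard to distinguish from those of $\mathcal M$. Constants do not depend on $a$ or $T$.

Let $\mathcal A$ be the regular model with intensities $f_{y,v}(x-\zeta_v)$ and potential derivatives $U_v'(x-\zeta_v)-(Q\zeta)_v/w_v$. Here $f_{y,v}$ and $U_v$ belong to $\mathcal M$. A draw from $\mathcal A$ has the same unconditional law as $\phi+\zeta$.

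Let $\mathcal B$ have the potentials of $\mathcal M$ and the intensities
$$f_{y,v}(x)+\chi\{x/(Tr_n)\}\,\{f_{y,v}(x-\zeta_v)-f_{y,v}(x)\}.$$
These differ from the intensities of $\mathcal M$ by $O(ar_n)$, on a region of area $O(T^2\ell r_n)$ where the densities are bounded below. The squared Hellinger distance between the two intensity measures is therefore $O(a^2T^2n\ell r_n^3)$. It follows that the unconditional laws of draws from $\mathcal M$ and $\mathcal B$ are within $CaT$ in total variation.

Next we couple $\mathcal A$ and $\mathcal B$. Their intensities agree on $|x|\le Tr_n/2$, and $|(Q\zeta)_v|/w_v\le Car_n/T^2$. By Lemma 6 iii, the sum of the absolute differences between their intensities and between their potential derivatives is at most
$$h(x)=Car_n\big[T^{-1}+\min\{1,|x|/(Tr_n)\}\big]+o(r_n).$$

Define an upper model by taking the larger of the two intensities for $y=-1$, the smaller for $y=1$, and the drift $F_v^{\mathcal A}-h$. Define a lower model by the opposite choices and the drift $F_v^{\mathcal A}+h$. Both $\mathcal A$ and $\mathcal B$ lie between them in the order $\preceq$. The two new models are regular for large $T$, since $h$ has Lipschitz constant $C/T$.

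By Lemma 4, $E\langle h(\phi_v)\rangle\le Car_n/T+o(r_n)$ in the lower model, for cells away from the ends. Lemma 5 now gives a coupling of $\mathcal A$ and $\mathcal B$ whose expected distance at $v_0$ is at most $Car_n/T+o(r_n)$.

Since $\zeta_{v_0}=ar_n$, Markov's inequality and the total variation bound give, for every $x$,
$$\lambda[x+a/2,\ x+3a/2]\ge\lambda\{x\}-C/T-CaT .$$
Let $a\to0$ and then $T\to\infty$. ∎

For the next lemma, suppose $\beta_n\to\beta<\infty$. Then $r_n\asymp s_n$ and $\omega\to0$. Rescale a draw from $\mathcal M$ by
$$u(t)=\phi(z_0+\ell t/\sqrt b)/s_n .$$
Let $\mu_n$ be the law, given the points, of $(u(0),u|_{[-1,1]})$ in $\mathcal X=\mathbb R\times L^1[-1,1]$. For $T\ge2$, let $\mu_n^T$ be the same law when $u$ is pinned at zero in the cells containing $\pm T$. Let $\mu^T$ be the corresponding law under (2). We use the bounded Lipschitz metric $d_{BL}$ for measures on $\mathcal X$.

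**Lemma 8.**

*i. Draws $u\sim\mu_n$ and $u^T\sim\mu_n^T$ can be coupled so that, for large $n$,*
$$E\min\{\|u-u^T\|_{\mathcal X},1\}+\sup_{|t|\le1}E\min\{|u(t)-u^T(t)|,1\}\le Ce^{-cT}.$$

*ii. The measures $\mu_n^T$ converge in distribution to $\mu^T$, jointly over any finite set of values of $T$.*

*Proof.* For part i, condition on the values at $\pm T$. By Lemma 6 i, both lie in $[-J,J]$ except with probability $C/J^2$. For fixed boundary values, the law inside the window is a regular model, in which those values enter as constants in $U_v'$ at the two end cells. By Lemma 1, this law lies between the laws with boundary values $-J$ and $J$, and so does $\mu_n^T$.

By Lemma 3, the difference $\Delta$ between the mean curves of these two extreme models satisfies $(Q+\kappa W)\Delta\le0$ inside the window. Its boundary value is $2J$ in rescaled units. Comparison with (11) gives $\Delta\le CJe^{-cT}$ on $[-1,1]$. Use monotone couplings and take $J=e^{cT/2}$.

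For part ii, note that $n\omega s_n^2\ell\sqrt b=1$. The Gaussian factor in (4) is thus a standard Brownian bridge, sampled on a grid whose mesh $\sqrt b/(\ell d)$ tends to zero. Up to a term not involving $u$, the remaining log weight is
$$H_n(u)=N_n(u)-n\omega\sum_vw_v\int_0^{\phi_v}F_v(x)\,dx .$$
Here the sum is over the window, and $N_n(u)$ is the compensated Poisson sum of $j_{y_i}\{1(x_i\le\phi_{v_i})-1(x_i\le0)\}$.

By Lemma 6 iii and Assumption 4.2, $F_v(x)=bx+o(s_n)$ on the window when $x=O(s_n)$. For a fixed continuous path $u$, the second term of $H_n(u)$ therefore tends to $-\frac12\int u^2$.

The jumps of $N_n$ are $O(\omega)$, which tends to zero. Its covariance at two paths is asymptotic to the inner product of their signed regions in the $(t,x)$ plane, multiplied by
$$n\omega^2\sigma^2s_n\ell/\sqrt b=\beta_n^2 .$$
By the central limit theorem, the finite-dimensional distributions of $H_n$ converge to those of the exponent in (2).

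The Poisson exponential formula and the monotonicity of $F_v$ also give
$$Ee^{2H_n(u)}\le\exp(C_T\max|u|),$$
which is integrable under the bridge law. For a bounded continuous $\Phi$, the bridge integral of $\Phi e^{H_n}$ is therefore approximated by an average over $N$ independent bridges. The $L^2$ error is $O(N^{-1/2})$, uniformly in $n$, and the same holds for (2). Let $n\to\infty$ and then $N\to\infty$. The bridge integrals converge jointly in distribution, and the limiting normalizing constants are positive. Taking ratios proves part ii. ∎

### B.2 Proof of Theorem 4.3

*Part a).* Lemma 8 gives $E\,d_{BL}(\mu^T,\mu^{T'})\le Ce^{-cT}$ for $T'>T$. This holds for every $\beta$, since the example in Section 5.1 realizes every value. Hence $\mu^T$ converges in probability to a random measure $\mu$, which is a function of $\xi$. Its first marginal is $\nu_\beta$. When $\beta=0$, the variable $u(0)$ under (2) is $N(0,\tanh(T)/2)$, so $\nu_0=N(0,1/2)$.

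Lemma 8 also shows that $\mu_n$ converges in distribution to $\mu$. Lemma 6 ii and $\bar\theta_{v_0}-\theta^\star(z_0)=o(s_n)$ transfer this conclusion to $\Pi_n$.

*Part b).* Tightness and the absence of atoms follow from Lemmas 6 and 7. By Lemma 4, the expected variance of $\phi_{v_0}$ given the points is $O\{(n\ell\omega)^{-1}\}$. This is $o(r_n^2)$ when $\beta_n\to\infty$. Lemma 6 ii gives the statement about two draws.

*Part c), for $\beta=\infty$.* If the interval covers, the posterior has mass at least $\gamma/2$ on each side of $\theta^\star(z_0)$. For two independent posterior draws $\theta,\theta'$ and any $a>0$, the coverage is consequently at most
$$P\{|\theta(z_0)-\theta^\star(z_0)|\le ar_n\}+\frac2\gamma P\{|\theta(z_0)-\theta'(z_0)|>ar_n\}.$$
By part b), this tends to zero as $n\to\infty$ and then $a\to0$.

*Part c), for $\beta<\infty$.* The interval covers exactly when $\Pi_n\{\theta(z_0)\le\theta^\star(z_0)\}$ lies in $[\gamma/2,1-\gamma/2]$. We have $\nu_\beta\{0\}=0$ almost surely, by Lemma 7 if $\beta>0$ and by normality if $\beta=0$. This posterior probability therefore converges in distribution to $V_\beta$. Since $V_0=1/2$, the case $\beta=0$ is complete. For $\beta>0$, it remains to show that $P(V_\beta=x_0)=0$ for each $x_0\in(0,1)$.

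Let $[x]$ denote $x$ clipped to $[-1,1]$. For $0<\eta\le1$, put $\Phi_\eta(u)=\int_{-\eta}^\eta[u(t)]\,dt$. Adding $a1_{[-\eta,\eta]\times[-1,1]}$ to $\xi$ gives an equivalent Gaussian law. It reweights each $\mu^T$, and hence $\mu$, by $e^{a\beta\Phi_\eta}$.

Condition on the part of $\xi$ orthogonal to this indicator. As a function of the remaining Gaussian coordinate, $V_\beta$ then has a real analytic version. Its derivative is a nonzero multiple of
$$\operatorname{cov}_\mu\{1(u(0)\le0),\ \Phi_\eta\}.$$
A real analytic function either equals $x_0$ identically or does so only on a discrete set. The covariance therefore vanishes almost surely on $\{V_\beta=x_0\}$, simultaneously for all rational $\eta$.

Now consider the bounded continuous functional $|\Phi_\eta/(2\eta)-[u(0)]|$. Its expectation under $\mu^T$ tends to zero as $\eta\to0$, by path continuity. By Lemma 8, its unconditional expectations under $\mu$ and $\mu^T$ differ by at most $Ce^{-cT}$, uniformly in $\eta$. Its unconditional expectation under $\mu$ thus tends to zero as well. It follows that
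$$\operatorname{cov}_\mu\{1(u(0)\le0),\ [u(0)]\}=0\quad\text{almost surely on }\{V_\beta=x_0\}.$$
But this covariance is strictly negative whenever $0<V_\beta<1$. Hence $P(V_\beta=x_0)=0$.

*Continuity.* Let positive finite numbers $\beta^{(i)}$ tend to $\beta\in[0,\infty]$. Use the example in Section 5.1 with $\ell=n^{-1/3}$. For each $i$, choose $n_i>n_{i-1}$ large and choose $\omega$ so that $\beta_{n_i}=\beta^{(i)}$. We may require that $\omega\le\omega_0$, that $r_{n_i}\le1/i$, and that the coverage is within $1/i$ of $C_\gamma(\beta^{(i)})$. Applying the coverage result along $(n_i)$ gives $C_\gamma(\beta^{(i)})\to C_\gamma(\beta)$. ∎

### B.3 Proof of Corollary 4.4

The non-crossing posterior is the product posterior conditioned on being ordered. The true cutoffs are separated. It therefore suffices to show that, for each pairwise posterior and every small $\delta>0$,
$$E\,\Pi_n\Big\{\sup_z|\theta(z)-\theta^\star(z)|>\delta\Big\}\to0 .$$

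Mark cells at spacings between $\eta\ell/2$ and $\eta\ell$, including both end cells, where $\eta>0$ is a small constant. At every cell, the bound in Theorem 4.1 is $O(r_n^2+\ell^{2\min(\alpha,1)})=o(\ell)$. By a union bound, the errors at all marked cells are at most $\delta/2$ with probability tending to one. Since $n\ell\ge r_n^{-3}\gg1/\ell$, Chernoff's bound shows that every block between marks contains at most $Cn\eta\ell$ observations, also with probability tending to one.

Given the marked values, the posterior on a block is a reweighted Gaussian bridge. The bridge departs from its chord by more than $\delta/4$ with probability at most $2\exp\{-\delta^2n\omega\ell/(8\eta)\}$. The data weight varies by a factor at most $\exp(Cn\omega\eta\ell)$. The confinement weight is at most one, and it equals one when there is no such departure.

For small $\eta$, the conditional posterior probability of a departure is therefore at most $4e^{-n\omega\ell}$. Since $n\omega\ell\ge r_n^{-2}\gg1/\ell$, the sum over all blocks tends to zero. The oscillation of $\theta^\star$ on a block also tends to zero, which completes the proof. ∎
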